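# TYING THE SMOOTHING RADIUS TO THE STEP-SIZE MAKES FORWARD DIFFERENCES LINEAR IN THE DIMENSION ON NONSMOOTH PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The classical zeroth-order method estimates a gradient by a forward difference along a Gaussian direction. For nonsmooth convex functions in dimension $d$, this estimate can have a second moment of order $d^2$. Its known complexity is therefore a factor $d$ worse than that of estimators designed to avoid the problem. We show that this factor disappears when the smoothing radius is tied to the step-size. Suppose that the radius is $r\le d^{3/2}$ times the step-size, in units where the nonsmooth part of the objective has Lipschitz constant one. On $\mu$-strongly convex problems, the best mean squared error over all schedules is then of order $\max\{1,r\}^{2/3}d/(\mu^2k)$. For stochastic and oblivious online problems, the tied method has rate $\mathcal O(\sqrt{d\log d/T})$. This improves to $\mathcal O(\sqrt{d/T})$ if each difference is compressed to a constant number of bits on average.

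***Index Terms*—** Zeroth-order algorithms, nonsmooth optimization, step-size schedules, quantization, entropy.

## 1. INTRODUCTION

When only values of a convex function $F:\mathbb R^d\to\mathbb R$ are available, a standard way to minimize it is the method of Nesterov and Spokoiny [2]:

$$x_{k+1}=x_k-\gamma_k\Delta_ku_k,\qquad \Delta_k=\frac{F(x_k+\tau_ku_k)-F(x_k)}{\tau_k}. \tag{1}$$

Here the $u_k$ are independent standard Gaussian vectors, $\gamma_k$ is the step-size and $\tau_k$ is the smoothing radius. A large radius is desirable, since errors in the function values are divided by it.

For $G$-Lipschitz functions, the analysis in [2] needs $\mathcal O(d^2/\epsilon^2)$ iterations to reach accuracy $\epsilon$. It gives $\mathcal O(d/\epsilon^2)$ only in the limit of exact directional derivatives. The obstacle is the kink of $F(x)=G\|x\|$: at the origin, $\mathbf E\|\Delta_ku_k\|^2=d(d+2)G^2$ for every radius. Later work avoided this by changing the estimator. Duchi, Jordan, Wainwright and Wibisono [3] added a second random perturbation and obtained $\mathcal O(d\log d/\epsilon^2)$. Shamir [4] used central differences and obtained $\mathcal O(d/\epsilon^2)$. To our knowledge, $d^2$ remains the best guarantee for (1) itself.

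Step-size schedules are usually designed for a given variance bound, from the classical theory [5] to the recent optimal schedules in [6, 7]. Khirirat, Wang, Magnússon and Johansson [1] study schedules through the recursion

$$V_{k+1}\le(1-A\gamma_k)V_k+B\gamma_k^2. \tag{2}$$

To fit (1) into this form on smooth problems, they set $\tau_k=\gamma_k$. We ask whether this coupling has a meaning of its own. It does on nonsmooth problems, where it gives, up to constants, the largest radius for which the complexity of (1) is linear in $d$.

**Contributions:** Let $\tau_k=rG\gamma_k$ with $r\le d^{3/2}$.

- We construct a Lyapunov function that satisfies (2) with $B=\mathcal O(\max\{1,r\}^{2/3}dG^2)$. For $r\le1$, this reduces the complexity of (1) from $d^2$ to $d$ (Theorems 1 and 2).
- For $r=1$, we extend the result to losses that change at every iteration. This costs a factor $\log d$, which disappears if $\Delta_k$ is stochastically rounded (Theorem 3).
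- We prove that no step-size schedule improves the factor $\max\{1,r\}^{2/3}d$ on strongly convex problems (Theorem 4).

These results concern the forward-difference method. They match the oracle complexity of central differences and do not improve on it.

**Notation:** The norm $\|\cdot\|$ is Euclidean, and $u$ and $Z$ are standard Gaussian vectors in $\mathbb R^d$. We write $F_s(x)=\mathbf EF(x+su)$, and $\nabla F$ for a measurable selection of subgradients. The initial point $x_0$ is deterministic. Differential and discrete entropy, in nats, are denoted by $h$ and $H$. The symbols $c$, $C$, $C_0$ and $\gtrsim$ involve only universal positive constants.

## 2. CENTRAL LEMMAS: THE SECOND MOMENT IS SMALL ON AVERAGE

We use the following growth condition, taken from [8].

**Assumption 1.** *$F$ is convex, has a minimizer $x^\star$ with value $F^\star$, and for some $G>0$ and $L\ge0$,*
$$\|\nabla F(x)\|^2\le G^2+L(F(x)-F^\star)\quad\text{for all }x.$$

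It covers Lipschitz functions ($L=0$), smooth functions (any $G>0$), and sums of convex functions of the two kinds. Throughout, we let

$$\tau=rG\gamma,\qquad 0<r\le d^{3/2},\qquad K=\max\{1,r\}^{2/3},\qquad N=dK.$$

Then $r\le K^{3/2}$, $K\le d$ and $r\sqrt d\le N$. For one step from a point $x$, with forward difference $\Delta$ along $u$, put

$$e_\tau(x)=F_\tau(x)-F^\star,\qquad \Gamma^2=G^2+Le_\tau(x),\qquad m=\mathbf E\Delta=\frac{F_\tau(x)-F(x)}{\tau}.$$

Convexity gives $F(y)-F^\star\le\|\nabla F(y)\|\,\|y-x^\star\|$. With Assumption 1, this implies $F(y)-F^\star\le G\|y-x^\star\|+L\|y-x^\star\|^2$. Hence

$$e_\tau(x)\le G\rho+L\rho^2,\qquad\text{where }\rho^2=\|x-x^\star\|^2+d\tau^2. \tag{3}$$

The quadratic growth also justifies the Gaussian integrations by parts below. We use three standard facts.

- **(F1)** The map $s\mapsto F_s(x)$ is even and convex, so $m\ge0$. Also, $\mathbf EF_s(x+tu)=F_{\sqrt{s^2+t^2}}(x)$, and $F_s$ inherits convexity and strong convexity from $F$.
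- **(F2)** $\mathbf E[\Delta u]=\nabla F_\tau(x)=\mathbf E\nabla F(x+\tau u)$ [2]. Hence $\|\nabla F_\tau(y)\|^2\le G^2+Le_\tau(y)$ for all $y$.
- **(F3)** The Gaussian Poincaré inequality [9] states that $\operatorname{Var}\varphi(u)\le\mathbf E\|\nabla\varphi(u)\|^2$ for locally Lipschitz $\varphi$. Hence $\operatorname{Var}\Delta\le\Gamma^2$.

The first lemma shows that the second moment can be large only through the mean $m$.

**Lemma 1.** $\mathbf E\|\Delta u\|^2\le2d\,\mathbf E\Delta^2+4\Gamma^2\le2dm^2+6d\Gamma^2$.

*Proof.* Integration by parts and Young's inequality give

$$\mathbf E\Delta^2\|u\|^2=d\,\mathbf E\Delta^2+2\mathbf E[\Delta\langle\nabla_u\Delta,u\rangle]\le d\,\mathbf E\Delta^2+\tfrac12\mathbf E\Delta^2\|u\|^2+2\mathbf E\|\nabla_u\Delta\|^2. \tag{4}$$

Since $\nabla_u\Delta=\nabla F(x+\tau u)$, the last expectation is at most $\Gamma^2$. Rearrange and use (F3). □

At a kink, $m$ can be of order $G\sqrt d$. A large $m$, however, produces a long step in a random direction, which leaves the kink. As a heuristic, take $F(x)=\|x\|$. Away from the origin, $m$ is of order $\tau d/\|x\|$. The noise adds about $\gamma^2dm^2$ to $\|x\|^2$, and the drift removes about $\gamma\|x\|$. These balance when $m^2$ is of order $r^{2/3}$. The next lemma gives a rigorous version for every convex function: if $m^2$ is much larger than $K\Gamma^2$, the step goes uphill.

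**Lemma 2.** *Let $\gamma L\le1/2$. Let $D$ be a real random variable, jointly distributed with $u$, with $\mathbf ED=m$ and $\operatorname{Var}D\le\Gamma^2$. Then*

$$m^2\le8K(3\Gamma^2+J),\qquad\text{where }J=\frac{\mathbf EF_\tau(x-\gamma Du)-F_\tau(x)}{\gamma}.$$

*If $L=0$, the function $F$ need not have a minimizer.*

*Proof.* Let $b(t)=F_\tau(x-tu)-F_\tau(x)+t\langle\nabla F_\tau(x),u\rangle$. For every $u$, this function is nonnegative on $\mathbb R$ and nondecreasing on $[0,\infty)$. The term $\mathbf E[D\langle\nabla F_\tau(x),u\rangle]$ is a covariance, so it is at most $\Gamma^2$. Therefore

$$J+\Gamma^2\ge\mathbf Eb(\gamma D)/\gamma\ge0. \tag{5}$$

This proves the claim when $m^2\le16K\Gamma^2$. Assume from now on that $m>4\sqrt K\,\Gamma$, and set

$$t=\gamma m/2,\qquad \beta=\mathbf Eb(t)=F_{\sqrt{\tau^2+t^2}}(x)-F_\tau(x).$$

By (F2) and (F3), $\operatorname{Var}F_\tau(x-tu)\le t^2(\Gamma^2+L\beta)$. The standard deviation of $b(t)$ is thus at most

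$$t\sqrt{\Gamma^2+L\beta}+t\Gamma\le t\Big(2\Gamma+\frac{L\beta}{2\Gamma}\Big).$$

Let $\mathcal A=\{D\ge m/2\}$. Chebyshev's inequality gives $\mathbf P(\mathcal A^c)\le4\Gamma^2/m^2\le1/4$. In particular, $\mathbf 1_{\mathcal A}$ has standard deviation at most $2\Gamma/m$. It follows that

$$\begin{aligned}\mathbf Eb(\gamma D)\ge\mathbf E[b(t)\mathbf 1_{\mathcal A}]&=\beta\,\mathbf P(\mathcal A)+\operatorname{Cov}(b(t),\mathbf 1_{\mathcal A})\\&\ge\tfrac34\beta-2\gamma\Gamma^2-\tfrac12\gamma L\beta\ \ge\ \tfrac12\beta-2\gamma\Gamma^2.\end{aligned}$$

By (5), we get $J+3\Gamma^2\ge\beta/(2\gamma)$.

The convex function $s\mapsto F_s(x)$ has average slope $m$ on $[0,\tau]$, and hence slope at least $m$ beyond $\tau$. Consequently,

$$\beta\ge m\big(\sqrt{\tau^2+t^2}-\tau\big)\ge\frac{mt^2}{2\tau+t}=\frac{\gamma m^3}{8rG+2m}\ge\frac{\gamma m^2}{4K}.$$

The last step uses $8rG\le8K^{3/2}\Gamma\le2Km$. The two bounds on $\beta$ give the claim. □

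Lemma 2 charges the excess second moment to an increase of $F_\tau$. This suggests a Lyapunov function in which the objective has a *negative* sign:

$$W_\gamma(x)=\|x-x^\star\|^2-16N\gamma\,e_\tau(x),\qquad\tau=rG\gamma.$$

**Lemma 3.** *Let $F$ satisfy Assumption 1 and be $\mu$-strongly convex with $\mu\ge0$. If $64NL\gamma\le1$, then*

$$\tfrac12\|x-x^\star\|^2-257(NG\gamma)^2\le W_\gamma(x)\le\|x-x^\star\|^2, \tag{6}$$

*and $x^+=x-\gamma\Delta u$ satisfies*

$$\mathbf EW_\gamma(x^+)\le(1-\mu\gamma)\|x-x^\star\|^2-(16N+1)\gamma e_\tau(x)+58NG^2\gamma^2. \tag{7}$$

*Proof.* By (3),

$$0\le16N\gamma e_\tau(x)\le16NG\gamma\rho+\tfrac14\rho^2\le\tfrac12\rho^2+256(NG\gamma)^2.$$

Since $d\tau^2\le(NG\gamma)^2$, this gives (6).

Lemma 1, and Lemma 2 with $D=\Delta$, give $\mathbf E\|\Delta u\|^2\le16NJ+54N\Gamma^2$. By (F2) and the strong convexity of $F_\tau$,

$$\begin{aligned}\mathbf E\|x^+-x^\star\|^2\le{}&(1-\mu\gamma)\|x-x^\star\|^2-2\gamma\big(e_\tau(x)-e_\tau(x^\star)\big)\\&+16N\gamma\big(\mathbf Ee_\tau(x^+)-e_\tau(x)\big)+54N\gamma^2\big(G^2+Le_\tau(x)\big).\end{aligned}$$

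Here $e_\tau(x^\star)\le2NG^2\gamma$ by (3), and $54NL\gamma\le1$. Rearranging gives (7). □

If the loss changes at every iteration, the uphill moves no longer telescope. We replace the objective by a potential that does not involve the loss: the entropy of the smoothed iterate.

Let $f_0,f_1,\ldots$ be convex $G$-Lipschitz functions on $\mathbb R^d$, fixed in advance. Let $\tau=G\gamma$, and consider

$$x_{k+1}=x_k-\gamma D_ku_k,\qquad\Delta_k=\frac{f_k(x_k+\tau u_k)-f_k(x_k)}{\tau}, \tag{8}$$

in two cases:

- **Plain:** $D_k=\Delta_k$. We set $\ell=1+\log d$.
- **Compressed:** $D_k$ is the unbiased stochastic rounding of $\Delta_k$ to an adjacent multiple of $G$, as in gradient quantization [10]. We set $\ell=1$.

**Lemma 4.** *If $\ell T\ge d(1+\log d)$, then $\sum_{k<T}\mathbf ED_k^2\le2560\,G^2\ell T$.*

*Proof.* Replacing $f_k$ by $f_k/G$ and $\gamma$ by $G\gamma$, we may assume $G=1$ and $\tau=\gamma$. Fix $k$, and drop this index from $f_k$, $u_k$ and $D_k$.

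Let $\eta=1/d$ in the plain case and $\eta=1$ in the compressed case, so that $\ell=1+\log(1/\eta)$. Let $\hat D$ be $D$ rounded toward zero to $\eta\mathbb Z$. In both cases, $|\hat D|\le|D|$ and $|\hat D-D|\le1/d$. With $Z$ independent of everything else, define

$$Y=x_k+\tau Z,\qquad Y^+=x_{k+1}+\tau Z,\qquad\hat Y=Y^++\tau\hat Du,\qquad v=\tfrac18\hat D\,\nabla f(Y^+).$$

For each value of $\hat D$, the map $(\hat Y,u)\mapsto(Y^+,u)\mapsto(Y^+,u+v)$ is a composition of two shears. It is therefore a bijection that preserves Lebesgue measure, and

$$\begin{aligned}h(\hat Y\mid u)+h(u)-H(\hat D)&\le h(\hat Y,u\mid\hat D)\\&=h(Y^+,u+v\mid\hat D)\le h(Y^+)+h(u+v).\end{aligned} \tag{9}$$

We estimate three of these terms.

*The term $h(u+v)$.* Given $x_k$, the variable $D$ has mean $m$ and variance at most $5/4$. Apply Lemma 2 with $2$ in place of $G$, and with $L=0$ and $r=1/2$. Averaging over $x_k$ gives

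$$\mathbf ED^2\le8\bar J+98,\qquad\bar J=\frac{\mathbf Ef(Y^+)-\mathbf Ef(Y)}{\tau}.$$

Since $Y=Y^++\tau Du$, convexity gives $D\langle u,\nabla f(Y^+)\rangle\le(f(Y)-f(Y^+))/\tau$. Replacing $D$ by $\hat D$ changes the expectation of the left side by at most $\mathbf E\|u\|/d\le1$. Hence $\mathbf E\langle u,v\rangle\le(1-\bar J)/8$. Gibbs' inequality against the standard Gaussian density yields

$$h(u+v)-h(u)\le\mathbf E\langle u,v\rangle+\tfrac12\mathbf E\|v\|^2\le\frac{1-\bar J}{8}+\frac{\mathbf ED^2}{128}\le2-\frac{\mathbf ED^2}{128}.$$

*The term $H(\hat D)$.* Gibbs' inequality on $\eta\mathbb Z$ gives

$$H(\hat D)\le\frac{\mathbf ED^2}{256}+\log\sum_{j\in\mathbb Z}\exp\Big(-\frac{\eta^2j^2}{256}\Big)\le\frac{\mathbf ED^2}{256}+\log\frac{30}{\eta}.$$

*The term $h(\hat Y\mid u)$.* Condition on $u$, which does not change the law of $Y$. Then $\hat Y$ is the sum of $\tau Z$ and an independent vector. Let $p$ be its density. The Hessian of $-\log p$ is at most $I/\tau^2$. Moreover, $\nabla\log p(\hat Y)=-\mathbf E[Z\mid\hat Y]/\tau$ has second moment at most $d/\tau^2$. Since $\|Y-\hat Y\|\le\tau\|u\|/d$, Gibbs' inequality and a Taylor expansion at $\hat Y$ give, conditionally on $u$,

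$$h(Y)\le-\mathbf E\log p(Y)\le-\mathbf E\log p(\hat Y)+\frac{\|u\|}{\sqrt d}+\frac{\|u\|^2}{2d^2}.$$

Averaging over $u$ gives $h(\hat Y\mid u)\ge h(Y)-3/2$.

Substituting the three estimates into (9), we obtain

$$h(x_{k+1}+\tau Z)-h(x_k+\tau Z)\ge\frac{\mathbf ED_k^2}{256}-7\ell. \tag{10}$$

Finally, $|D_k|\le\|u_k\|+1$ implies $\mathbf E\|D_ku_k\|^2\le8d^2$. Thus $\mathbf E\|x_T-x_0\|^2\le8d^2\tau^2T^2$. Since Gaussians maximize entropy for a given second moment,

$$h(x_T+\tau Z)-h(x_0+\tau Z)\le\frac d2\log(1+8dT^2)\le d\log(3d^2)+d\log\frac Td\le3\ell T.$$

Summing (10) over $k<T$ proves the lemma. □

Inequality (9) recovers a state from its successor and a short record, in the spirit of entropy compression [11]. The estimate of $h(\hat Y\mid u)$ is a variant of the Wasserstein continuity of entropy in [12].

## 3. APPLICATIONS: NONSMOOTH CONVEX OPTIMIZATION

### 3.1. Strongly Convex Problems

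We use the capped $1/k$ schedule of [1], with the radius tied to it.

**Theorem 1.** *Let $F$ satisfy Assumption 1 and be $\mu$-strongly convex with $\mu>0$. Let $\|x_0-x^\star\|\le R$, and run (1) with*

$$\gamma_k=\min\Big\{\frac1{64NL},\frac2{\mu(k+1)}\Big\},\qquad\tau_k=rG\gamma_k.$$

*Then, for all $k\ge k_0:=128NL/\mu$,*

$$\mathbf E\|x_k-x^\star\|^2\le\frac{500\max\{1,r\}^{2/3}\,dG^2}{\mu^2k}+\frac{2k_0^2R^2}{k^2}.$$

*Proof.* Strong convexity gives $\|\nabla F\|^2\ge2\mu(F-F^\star)$. Since $F$ is unbounded, $L\ge2\mu$, and so $k_0\ge256N$. Put $\delta=1/(256N)$ and $\gamma_{-1}=\gamma_0$. As $\gamma_k=2/(\mu\max\{k_0,k+1\})$, we have $\gamma_k\le\gamma_{k-1}\le(1+\delta)\gamma_k$.

We first show that $V_k=\mathbf EW_{\gamma_{k-1}}(x_k)$ satisfies (2). Write $e=e_{\tau_k}(x_k)$ and $e'=e_{\tau_{k-1}}(x_k)$. Convexity along $u$ and the Cauchy–Schwarz inequality give

$$e'-e\le(\tau_{k-1}-\tau_k)\sqrt d\,\sqrt{G^2+Le'}\le\frac{\gamma_k(G^2+Le')}{256}\le\frac{\gamma_kG^2}{256}+\delta e'.$$

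Since $(16N+1)(1-\delta)\ge16N(1+\delta)$, it follows that

$$(16N+1)\gamma_ke\ge16N\gamma_{k-1}e'-NG^2\gamma_k^2.$$

Inserting this into (7) and using $e'\ge0$, we get

$$V_{k+1}\le(1-\mu\gamma_k)V_k+59NG^2\gamma_k^2. \tag{11}$$

Let $S=236NG^2/\mu^2$ and $j=\lfloor k_0\rfloor$. For $k<j$ the step-size is constant, and the right side of (11) has fixed point $S/(2k_0)$. Since $V_0\le R^2$, this gives $V_j\le R^2+S/j$. For $k\ge j$, (11) implies $k(k+1)V_{k+1}\le(k-1)kV_k+S$. Summing, for $k\ge k_0$,

$$V_k\le\frac{j(j-1)R^2+(k-1)S}{k(k-1)}\le\frac{k_0^2R^2}{k^2}+\frac Sk.$$

By (6), $\mathbf E\|x_k-x^\star\|^2\le2V_k+514(NG\gamma_{k-1})^2$. The last term is at most $9NG^2/(\mu^2k)$, because $\gamma_{k-1}\le2/(\mu k)$ and $k\ge256N$. □

Assumption 1 remains true when $G$ is increased. We may thus take $G\ge1$, and the choice $\tau_k=\gamma_k$ of [1] then has $r\le1$.

We have not used Theorem 1 of [1]. Its inequality (10) applies to the random estimator a bound that [2] proves for the estimator's mean. The theorem above supplies an $\mathcal O(1/k)$ rate in expectation for that smooth setting as well, with a smaller cap on the step-size.

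### 3.2. Lipschitz Convex Problems

**Theorem 2.** *Let $F$ be convex and $G$-Lipschitz, with $\|x_0-x^\star\|\le R$. Let $T\ge N$, and run (1) with $\gamma_k=\gamma=R/(18G\sqrt{NT})$ and $\tau_k=rG\gamma$. Then $\bar x_T=\frac1T\sum_{k<T}x_k$ satisfies*

$$\mathbf EF(\bar x_T)-F^\star\le36\max\{1,r\}^{1/3}\,GR\sqrt{d/T}.$$

*Proof.* Sum (7) with $\mu=L=0$, and apply (6) at both ends. This gives

$$\gamma\sum_{k<T}\mathbf Ee_\tau(x_k)\le R^2+257(NG\gamma)^2+58NG^2\gamma^2T\le2R^2.$$

Divide by $\gamma T$, and use $F\le F_\tau$ and Jensen's inequality. □

With $r=1$, accuracy $\epsilon\le GR$ takes $\mathcal O(dG^2R^2/\epsilon^2)$ iterations, at a radius of order $\epsilon/(Gd)$. The $\mathcal O(d^2G^2R^2/\epsilon^2)$ bound in [2] allows a radius of order $\epsilon/(G\sqrt d)$, which corresponds to $r$ of order $d^{3/2}$. Shrinking that radius by a factor $\sqrt d$ therefore permits steps that are $d$ times longer.

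### 3.3. Stochastic, Online and Compressed Methods

**Theorem 3.** *Run (8) with $\gamma=R/(G\sqrt{d\ell T})$, where $\ell T\ge d(1+\log d)$. For every $x$ with $\|x-x_0\|\le R$,*

$$\frac1T\sum_{k<T}\mathbf E\big[f_k(x_k)-f_k(x)\big]\le CGR\sqrt{d\ell/T}.$$

*If the $f_k$ are instead i.i.d. with mean $F$, and independent of the algorithm's randomness, the same bound holds for $\mathbf EF(\bar x_T)-F(x)$.*

*Proof.* Rounding is unbiased and adds a conditional variance of at most $G^2/4$. Hence $\mathbf E[D_ku_k\mid x_k]=\nabla(f_k)_\tau(x_k)$, and Lemma 1 gives

$$\mathbf E\|D_ku_k\|^2\le2d\,\mathbf ED_k^2+(4+d/4)G^2.$$

We also have $f_k\le(f_k)_\tau\le f_k+G\tau\sqrt d$. Expanding $\|x_{k+1}-x\|^2$, using the convexity of $(f_k)_\tau$ and summing, we get

$$\sum_{k<T}\mathbf E[f_k(x_k)-f_k(x)]\le\frac{R^2}{2\gamma}+\frac\gamma2\sum_{k<T}\mathbf E\|D_ku_k\|^2+\gamma G^2\sqrt d\,T.$$

By Lemma 4, the right side is at most $R^2/(2\gamma)+C\gamma G^2d\ell T$, which proves the first claim.

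For the second, apply the first conditionally on $(f_k)$ and take expectations. Then use the independence of $f_k$ and $x_k$, and Jensen's inequality. □

The plain method thus attains the rate of [3] without a second perturbation. The compressed method attains the rate of [4]. This is also the order of the two-point lower bound in [3], which is stated for Lipschitz constants bounded in mean square. By Lemma 4, the integers $D_k/G$ have bounded average second moment. With a shared seed for $u_k$, each compressed update can therefore be sent in $\mathcal O(1)$ bits on average.

Lemma 4 needs losses that do not depend on the iterates. The adaptive choice $f_k=G\|\cdot-x_k\|$ gives $\mathbf E\Delta_k^2=dG^2$ at every step. A projection can likewise hold the iterate at a kink. A closed convex constraint set $X$ can instead be handled by running (8) on $f_k+G\operatorname{dist}(\cdot,X)$ and projecting only the reported points. This function is $2G$-Lipschitz, agrees with $f_k$ on $X$, and is at least the value of $f_k$ at the projected point.

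## 4. A LOWER BOUND FOR EVERY SCHEDULE

We now show that the dependence on $r$ and $d$ in Theorem 1 is sharp. Let $d\ge4$ and $n=\lfloor d/2\rfloor$. Write $x=(z,w)\in\mathbb R^n\times\mathbb R^{d-n}$, and let

$$F(x)=G\|z\|+\frac\mu2\|x\|^2. \tag{12}$$

This function is $\mu$-strongly convex, has $x^\star=0$, and satisfies Assumption 1 with $L=2\mu$. The kink in $z$ generates noise, which accumulates in $w$.

**Theorem 4.** *Run (1) on (12) from $x_0=(0,w_0)$, where $\|w_0\|=R>0$. For all deterministic positive sequences with $\tau_k\ge rG\gamma_k$, and all $k$,*

$$\mathbf E\|x_k-x^\star\|^2\ge\left(\frac1{R^2}+\frac{\mu^2k}{c\max\{1,r\}^{2/3}\,dG^2}\right)^{-1}.$$

*Proof.* Consider one step from $x=(z,w)$ with parameters $\gamma$ and $\tau\ge rG\gamma$. Split $u=(u_z,u_w)$. For a unit vector $\theta\in\mathbb R^n$, let $\phi(s)=\mathbf E\|s\theta+u_z\|$, which is even and convex. Put

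$$\zeta=\|z\|/\tau,\qquad\nu=\phi(\zeta)-\zeta,\qquad\kappa=\phi'(\zeta),\qquad M=\mathbf E\Delta^2.$$

Both $\nu$ and $\kappa$ are nonnegative, and $m=G\nu+\mu\tau d/2$. The $z$-block of $\nabla F_\tau(x)$ points along $z$ and has length $G\kappa+\mu\|z\|$. The constant $1$ and the coordinates of $u$ are orthonormal, so Bessel's inequality gives

$$M\ge m^2+\|\nabla F_\tau(x)\|^2\ge G^2(\nu^2+\kappa^2)+\mu^2(\|z\|^2+n\tau^2). \tag{13}$$

Let $\chi$ be the norm of the component of $u_z$ orthogonal to $\theta$. Comparison with the $\ell_1$ norm gives $(\mathbf E\chi)^2\ge2(n-1)/\pi\ge n/4$. By Jensen's inequality, $\phi(\zeta)\ge\sqrt{\zeta^2+n/4}$, and so $\nu\ge n/(8\zeta+2\sqrt n)$. By convexity, $\kappa\zeta\ge\phi(\zeta)-\phi(0)\ge\zeta-\sqrt n$. Thus

$$\nu\ge\frac{\sqrt n}{18}\quad\text{if }\zeta\le2\sqrt n,\qquad\qquad\nu\ge\frac n{9\zeta}\ \text{ and }\ \kappa\ge\frac12\quad\text{if }\zeta>2\sqrt n. \tag{14}$$

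In particular, $M\gtrsim G^2$.

*The $z$-block.* By (13),

$$\mathbf E\|\nabla_{u_z}\Delta\|^2=\mathbf E(G+\mu\|z+\tau u_z\|)^2\le2G^2+2M.$$

Applying (4) in the variables $u_z$ then gives $\mathbf E\Delta^2\|u_z\|^2\le C_0nM$. Therefore

$$\mathbf E\|z^+\|^2\le(1-\mu\gamma)^2\|z\|^2-2\gamma G\kappa\|z\|+C_0nM\gamma^2. \tag{15}$$

*The $w$-block.* For a coordinate $u^i$ of $u_w$, we have $\mathbf E\partial_i\Delta=\mu w^i$ and $\partial_i^2\Delta=\mu\tau$. Two integrations by parts give

$$\mathbf E[\Delta^2(u^i)^2]=M+2\mathbf E(\partial_i\Delta)^2+2\mu\tau m\ge M+(\mu w^i)^2.$$

Since $\mathbf E[\Delta u_w]=\mu w$ and $d-n\ge n$,

$$\mathbf E\|w^+\|^2\ge(1-\mu\gamma)^2\|w\|^2+nM\gamma^2. \tag{16}$$

Now let $U(x)=\|w\|^2-\|z\|^2/(2C_0)$. By (15) and (16),

$$\mathbf EU(x^+)-(1-\mu\gamma)^2U(x)\ge\tfrac12nM\gamma^2+\gamma G\kappa\tau\zeta/C_0.$$

We bound the right side using (13) and (14). If $\zeta\le2\sqrt n$, it is $\gtrsim n^2G^2\gamma^2\gtrsim NG^2\gamma^2$, since $K\le d$. If $\zeta>2\sqrt n$, it is

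$$\gtrsim G^2\gamma^2\Big(n+\frac{n^3}{\zeta^2}+r\zeta\Big)\gtrsim G^2\gamma^2\,n(1+r^{2/3})\gtrsim NG^2\gamma^2,$$

by the arithmetic–geometric mean inequality. Hence $U_k=\mathbf EU(x_k)$ satisfies a reverse form of (2):

$$U_{k+1}\ge(1-\mu\gamma_k)^2U_k+cNG^2\gamma_k^2,\qquad U_0=R^2.$$

All $U_k$ are positive. Minimizing the right side over $\gamma_k$ gives

$$\frac1{U_{k+1}}\le\frac1{U_k}+\frac{\mu^2}{cNG^2}.$$

Sum this inequality and use $\mathbf E\|x_k\|^2\ge U_k$. □

Theorems 1 and 4 identify the best asymptotic error over all schedules as $\Theta(\max\{1,r\}^{2/3}dG^2/(\mu^2k))$. It is linear in $d$ exactly when $r=\mathcal O(1)$. At $r=d^{3/2}$, the factor $d^2$ is unavoidable.

## 5. CONCLUSIONS

A forward difference can have a second moment of order $d^2$ at a point. When the smoothing radius is tied to the step-size, the iterates do not stay at such points often enough to affect the rate. For a fixed convex objective, this removes a factor $d$ from the known complexity of the unmodified method. A radius $r$ times larger costs a factor $r^{2/3}$, and on strongly convex problems no schedule avoids this cost. For changing losses, an entropy argument gives linear dependence on $d$ with compressed differences, and $d\log d$ with plain ones. We do not know whether this last logarithm is necessary.
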